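# Vitesse minimax de prédiction en un site fixe et limites des k plus proches voisins spatiaux

Claude

*Autonomous unpublished manuscript*

*(Minimax prediction rates at a fixed site and the limits of spatial k nearest neighbours)*

**Résumé.** Une régression lipschitzienne est observée sur un rectangle de $\hat{\mathbf n}$ sites de $\mathbb Z^N$, $N\ge2$, qui croît à partir d'un coin, et l'on cherche $r(X_{\mathbf s})$ en un site fixe. Les covariables sont stationnaires, de densité bornée sur $[0,1]^d$ et mélangeantes d'exposant $\theta\ge0$. Le bruit est borné, indépendant des covariables et de covariances sommables. Nous obtenons la vitesse minimax en probabilité pour tout $\theta$, à un facteur logarithmique près si $\theta=1/2$. Nous déterminons aussi, hors cas frontières, quand le prédicteur des k plus proches voisins à deux noyaux converge pour tous ces modèles.

**Mots-clés.** Prédiction spatiale, borne inférieure minimax, récurrence dans un orthant.

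**Abstract.** A Lipschitz regression model is observed on a rectangle of $\hat{\mathbf n}$ sites of $\mathbb Z^N$, $N\ge2$, growing from a corner, and $r(X_{\mathbf s})$ is to be predicted at a fixed site. The covariates are stationary, have a bounded density on $[0,1]^d$ and mix with polynomial exponent $\theta\ge0$. Their pair densities need not be bounded. The noise is bounded, independent of the covariates and has summable covariances.

We find the minimax rate in probability for every $\theta$, up to a logarithmic factor at $\theta=1/2$. Under stationarity alone it is $\hat{\mathbf n}^{-1/(Nd+2)}$. It equals the classical rate $\hat{\mathbf n}^{-1/(d+2)}$ exactly when $\theta\ge Nd/(2d+4)$. Apart from boundary cases, we also determine when the two-kernel k-NN predictor of Ahmed, Attouch, Dabo-Niang and Diop, with polynomial numbers of neighbours, is consistent for all such models. It can fail where its fixed-bandwidth version succeeds.

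**Keywords.** Spatial prediction, minimax lower bound, recurrence in an orthant, random bandwidth.

## Presentation of the predictors and assumptions

Let $N\ge2$, $\mathcal I_{\mathbf n}=\prod_{l\le N}\{1,\dots,n_l\}$, $\hat{\mathbf n}=n_1\cdots n_N$ and $n=\hat{\mathbf n}^{1/N}$. Limits are taken along a sequence of rectangles with $n\to\infty$ and bounded ratios $n_l/n_{l'}$. Fix a site $\mathbf s$ with positive coordinates and put $\mathcal O_{\mathbf n}=\mathcal I_{\mathbf n}\setminus\{\mathbf s\}$. We observe $X_{\mathbf s}$ and the pairs $(X_{\mathbf i},Y_{\mathbf i})$, $\mathbf i\in\mathcal O_{\mathbf n}$, where
$$Y_{\mathbf i}=r(X_{\mathbf i})+\epsilon_{\mathbf i}.$$
The target is $r(X_{\mathbf s})$. We write $\|\cdot\|$ for the Euclidean norm and $|\cdot|$ for the maximum norm or for cardinality. Distances between sets of sites use the maximum norm.

Let $H_j$ be the $j$-th smallest of the distances $\|X_{\mathbf i}-X_{\mathbf s}\|$, $\mathbf i\in\mathcal O_{\mathbf n}$. Let $h$ be the $k^1$-th smallest of the numbers $\|(\mathbf i-\mathbf s)/\mathbf n\|$, the division being coordinatewise. Evaluated at $X_{\mathbf s}$, the estimator of Ahmed, Attouch, Dabo-Niang and Diop [1] is
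$$r_{\rm kNN}=\sum_{\mathbf i\in\mathcal O_{\mathbf n}}\omega_{\mathbf i}Y_{\mathbf i},\qquad 
\omega_{\mathbf i}\propto K_1\Big(h^{-1}\Big\|\frac{\mathbf s-\mathbf i}{\mathbf n}\Big\|\Big)K_2\Big(\frac{X_{\mathbf s}-X_{\mathbf i}}{H_k}\Big),\qquad \sum\omega_{\mathbf i}=1 .$$
If all the kernel products vanish, or if $H_k=0$, it is the sample mean $\overline Y$.

We use two other predictors. Replacing $H_k$ by $(k/\hat{\mathbf n})^{1/d}$ gives the predictor $r_{\rm NW}$ of Dabo-Niang *et al.* (2015). The predictor $\hat r$ is the plain average of the responses of the $\hat k$ covariates nearest to $X_{\mathbf s}$, where $\hat k$ minimises $H_j+j^{-1/2}$ and ties are broken in a fixed order. This choice of $\hat k$ is in the spirit of Kpotufe (2011).

Fix $C_0\ge1$. The following assumptions will be used in various combinations.

**(A1)** The field $(X_{\mathbf i})_{\mathbf i\in\mathbb Z^N}$ is strictly stationary, takes values in $[0,1]^d$ and has a marginal density bounded by $C_0$.

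**(A2)** The function $r$ is 1-Lipschitz and $|r|\le1$. The noise field is independent of the covariate field, strictly stationary, centred and bounded, and $\sum_{\mathbf i}|\mathrm{Cov}(\epsilon_{\mathbf 0},\epsilon_{\mathbf i})|\le C_0$.

**(A3)** For disjoint finite sets of sites $S,S'$,
$$\alpha(S,S'):=\sup_{E\in\sigma(X_S),\,E'\in\sigma(X_{S'})}|\mathbb P(E\cap E')-\mathbb P(E)\mathbb P(E')|\le C_0\min(|S|,|S'|)\,\mathrm{dist}(S,S')^{-\theta}.$$

**(A4)** For $\mathbf i\neq\mathbf j$, the pair $(X_{\mathbf i},X_{\mathbf j})$ has a density bounded by $C_0$.

**(A5)** We have $k\sim\hat{\mathbf n}^{\gamma}$ and $k^1\sim\hat{\mathbf n}^{\tilde\gamma}$, with $\gamma,\tilde\gamma\in(0,1)$ and $\gamma+\tilde\gamma>1$. The kernel $K_1$ lies between two positive multiples of $\mathbb I_{[0,1]}$. The kernel $K_2\ge0$ is bounded, compactly supported and bounded away from zero near the origin.

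Let $\mathcal P_\theta$ be the class of models satisfying (A1)–(A3). It decreases with $\theta$, and (A3) is void for $\theta=0$.

In [1], almost complete convergence at a deterministic point is stated with the rate $(k/\hat{\mathbf n})^{1/d}+(\hat{\mathbf n}\log\hat{\mathbf n}/(k^1k))^{1/2}$. The hypotheses include a local form of (A4) and a mixing condition that forces $\theta>4N$. Ahmed *et al.* (2018) pass to prediction while keeping both kinds of hypothesis. Bouka (2026) allows slowly decaying dependence at a deterministic point, under a bound on pair probabilities analogous to (A4). Gao *et al.* (2026) show that nearest neighbour radii at a deterministic point keep their usual order for geometrically mixing sequences.

Other results suggest that no such hypothesis should be needed at the random point $X_{\mathbf s}$. Kulkarni and Posner (1995) obtain time-averaged nearest neighbour rates under arbitrary sampling. Recurrence estimates in centred cubes also need no mixing; see Ornstein and Weiss (2002). A fixed site, however, sees essentially one orthant of the lattice. We show that this changes the minimax exponent. To our knowledge, these rates are new.

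## Asymptotic results

Put $\theta_*=Nd/(2d+4)$ and
$$\kappa=\kappa(\theta)=\begin{cases}\dfrac{N-2\theta}{Nd+2-2\theta(d+2)}&\text{if }0\le\theta<\min(\tfrac12,\theta_*),\\[2mm] 2\theta/d&\text{if }\tfrac12\le\theta<\theta_*,\\[1mm] N/(d+2)&\text{if }\theta\ge\theta_* .\end{cases}$$
This function is continuous, and strictly increasing on $[0,\theta_*]$. Let $v_n=n^{-\kappa}$, except that $v_n=(n\log n)^{-1/d}$ when $\theta=\frac12<\theta_*$.

**Theorem 1.** *Let $\theta\ge0$.*

*(i) Uniformly over $\mathcal P_\theta$, we have $\hat r-r(X_{\mathbf s})=O_{\mathbb P}(n^{-\kappa})$. Under (A1), (A2) and (A4), without mixing, the error is $O_{\mathbb P}(\hat{\mathbf n}^{-1/(d+2)})$.*

*(ii) There is $c>0$ such that, for all large $n$,*
$$\inf_{\tilde r}\ \sup_{\mathcal P_\theta}\ \mathbb P\big(|\tilde r-r(X_{\mathbf s})|\ge c\,v_n\big)\ge2^{-d-3},$$
*where the infimum is over all predictors.*

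*(iii) For every positive sequence $\eta_n\to0$, there is a single covariate field with uniform marginal, satisfying (A1) and (A3), such that with a fixed bounded i.i.d. noise*
$$\limsup_{n\to\infty}\ \inf_{\tilde r}\ \sup_{r\text{ as in (A2)}}\mathbb P\big(|\tilde r-r(X_{\mathbf s})|\ge\eta_nv_n\big)\ge2^{-d-3}.$$

For example, when $N=2$ and $d=4$, the rate is $\hat{\mathbf n}^{-1/10}$ at $\theta=0$ and reaches the rate $\hat{\mathbf n}^{-1/6}$ of Stone (1980) at $\theta=2/3$. The predictor $\hat r$ does not need to know $\theta$.

For the two-kernel predictors, write
$$p=\frac{k}{\hat{\mathbf n}},\qquad\lambda=(k^1)^{1/N},\qquad\theta_0=\frac{N(1-\gamma)}2,\qquad\theta_1=\frac{\theta_0}{\tilde\gamma}.$$
Then $\theta_0<\theta_1<N/2$ and $p\asymp n^{-2\theta_0}\asymp\lambda^{-2\theta_1}$. The effective sample size in [1] is $M=k^1k/\hat{\mathbf n}=\lambda^Np$. When $\theta<\theta_1<\frac12$, put
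$$M_\theta=(\lambda p)^{(N-2\theta)/(1-2\theta)}.$$
This quantity tends to infinity, but is smaller than $M$ by a power of $n$.

**Theorem 2.** *Assume (A5).*

*(i) If $\theta>\theta_1$, then $r_{\rm kNN}-r(X_{\mathbf s})=O_{\mathbb P}(p^{1/d}+M^{-1/2})$ uniformly over $\mathcal P_\theta$. The same bound holds under (A1), (A2) and (A4), without mixing.*

*(ii) If $\theta_0<\theta<\theta_1<\frac12$, the error is $O_{\mathbb P}(p^{1/d}+M_\theta^{-1/2})$ uniformly over $\mathcal P_\theta$. Moreover, for some $c>0$ and all large $n$,*
$$\sup_{\mathcal P_\theta}\mathbb P\big(|r_{\rm kNN}-r(X_{\mathbf s})|\ge cM_\theta^{-1/2}\big)\ge c .$$

*(iii) Suppose that $\theta<\theta_0$, or that $\theta<\theta_1$ and $\theta_1>\frac12$. Then a single model in $\mathcal P_\theta$, with uniform marginal, linear $r$ and i.i.d. noise, satisfies*
$$\limsup_{n\to\infty}\mathbb P\big(|r_{\rm kNN}-r(X_{\mathbf s})|>\tfrac1{10}\big)\ge\tfrac13 .$$

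*(iv) If $0\le\theta<\theta_1<\frac12$, then $r_{\rm NW}-r(X_{\mathbf s})=O_{\mathbb P}(p^{1/d}+M_\theta^{-1/2})$ uniformly over $\mathcal P_\theta$.*

Thus, for prediction in probability, one may drop either the pair density bound or the mixing of the covariates, but not both. Parts (iii) and (iv) show that when $\theta<\theta_0$ and $\theta_1<\frac12$, the failure is caused by the random bandwidth.

Our upper bounds hold in probability, a weaker mode than the almost complete convergence of [1]. The cases $\theta=\theta_0$, $\theta=\theta_1$ and $\theta_1=\frac12$ are left open wherever Theorem 2 does not cover them.

The lower bounds come from fields in which similar covariates lie along thin layers transverse to the diagonal $(1,\dots,1)$. The layer through $\mathbf s$ leaves the rectangle almost at once. Flat layers give the case $\theta=0$. To obtain mixing, we superpose many independent layers and perturb each one at every scale.

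## Proofs

Constants $c,C$ depend only on the fixed parameters. For an integer $q$, divide $[0,1]^d$ into $Q=q^d$ equal cubic cells. The *colour* $\xi_{\mathbf i}$ of a site is the cell containing $X_{\mathbf i}$. Set
$$\Gamma_{\mathbf i}(t)=\#\{\mathbf j:0<|\mathbf j-\mathbf i|\le t,\ |X_{\mathbf j}-X_{\mathbf i}|\le1/q\},\qquad D_{\mathbf i}(L)=\#\{\mathbf j\in\mathbf i+[1,L]^N:\xi_{\mathbf j}=\xi_{\mathbf i}\}.$$
For nonnegative weights that sum to one and depend only on the covariates, (A2) gives
$$\mathbb E\Big[\Big(\sum\omega_{\mathbf i}\epsilon_{\mathbf i}\Big)^2\,\Big|\,X\Big]\le C_0\sum\omega_{\mathbf i}^2\le C_0\max\omega_{\mathbf i}.\tag{1}$$

### Recurrence in an orthant

**Lemma 1.** *Assume (A1) and (A3) with $0\le\theta<N/2$. For $t,\ell\ge1$,*
$$\mathbb P(\Gamma_{\mathbf s}(t)\ge\ell)\le C\frac{t^N}{Q\ell}+C\Big(\frac{t^{N-2\theta}}{\ell}\Big)^{1/2}.$$
*Under (A1) and (A4), the bound holds without its second term.*

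*Proof.* The last assertion is Markov's inequality. For the first, we use Khintchine's inequality as in Bradley (1983).

Let $F$ be a finite set at distance at least $u$ from $\mathbf s$, and let $\Delta_\nu=\mathbb P(\xi_{\mathbf s}=\nu\mid X_F)-\mathbb P(\xi_{\mathbf s}=\nu)$. For any deterministic signs, $\mathbb E|\sum_\nu\pm\Delta_\nu|\le4\alpha(\{\mathbf s\},F)$. Averaging over the signs gives $\mathbb E(\sum_\nu\Delta_\nu^2)^{1/2}\le Cu^{-\theta}$. By the Cauchy–Schwarz inequality, any $X_F$-measurable list $\mathcal L$ of at most $m$ colours satisfies
$$\mathbb P(\xi_{\mathbf s}\in\mathcal L)\le C_0m/Q+C\sqrt m\,u^{-\theta}.\tag{2}$$

Put $\beta=(N-2\theta)/2$. For $j\ge0$ define
$$F_j=\{\mathbf i:2^{-j-1}t<|\mathbf i-\mathbf s|\le2^{-j}t\},\qquad\ell_j=(1-2^{-\beta})2^{-j\beta}\ell .$$
Let $\mathcal L_j$ list the cells that are within maximum-norm distance $1/q$ of $X_{\mathbf i}$ for at least $\ell_j$ sites $\mathbf i\in F_j$. Then
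$$|\mathcal L_j|\le C|F_j|/\ell_j\le C2^{-j(N-\beta)}t^N/\ell .$$
Since $\sum\ell_j=\ell$, the event $\Gamma_{\mathbf s}(t)\ge\ell$ forces $\xi_{\mathbf s}\in\mathcal L_j$ for some $j$. Apply (2) with $u=2^{-j-1}t$ and sum over $j$. Both series converge, because $N-\beta-2\theta=\beta>0$. ∎

**Lemma 2.** *Assume (A1) and (A3) with $0\le\theta<N/2$. Let $\delta\in(0,1)$, and let $t,L$ be positive integers with*
$$\ell:=\delta Lt^{N-1}/Q\ge1,\qquad t\le\delta^2L,\qquad Qt^{1-2\theta}\le\delta^3L .$$
*Then $\mathbb P(D_{\mathbf s}(L)<\ell)\le C\delta$. Under (A1) and (A4), the conclusion holds without (A3) and without the third condition.*

*Proof.* Call $\mathbf i$ *bad* if $D_{\mathbf i}(L)<\ell$ and $\Gamma_{\mathbf i}(t)<\ell$. Consider the diagonal chain of boxes $B_j=\{jt+1,\dots,jt+t\}^N$, $0\le j<\lfloor L/t\rfloor$. If $\mathbf i\in B_j$, all later boxes lie in $\mathbf i+[1,L]^N$.

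Fix a colour, and take the first box containing a bad site of that colour, if there is one. This box contains at most $\ell+1$ sites of that colour, and the later boxes together contain fewer than $\ell$. The chain therefore contains at most $3Q\ell$ bad sites. By stationarity,
$$\mathbb P(\mathbf s\text{ is bad})\le\frac{3Q\ell}{\lfloor L/t\rfloor t^N}\le6\delta .$$
Finally, $t^N/(Q\ell)\le\delta$ and $t^{N-2\theta}/\ell\le\delta^2$, so Lemma 1 gives $\mathbb P(\Gamma_{\mathbf s}(t)\ge\ell)\le C\delta$. ∎

### Proof of Theorem 1(i)

Since the classes are nested, we may assume $\theta\le\theta_*$, so that $\theta<N/2$. When also $\theta<\frac12$, put $\rho=2\kappa/(N-2\theta)$. The definition of $\kappa$ gives
$$0<\rho\le1,\qquad d\kappa+(1-2\theta)\rho=1.\tag{3}$$

Fix $\delta$. Take $L\asymp n$ with $\mathbf s+[1,L]^N\subset\mathcal I_{\mathbf n}$, and take $q=\lfloor c_\delta n^\kappa\rfloor$ with $c_\delta$ small.

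- If $\theta<\frac12$, take $t=\lfloor c_\delta n^\rho\rfloor$. By (3), Lemma 2 applies with $\ell\asymp n^{\rho(N-2\theta)}=n^{2\kappa}$.
- If $\theta\ge\frac12$, take $t=\lfloor\delta^2L\rfloor$. Since $d\kappa=2\theta$, Lemma 2 applies with $\ell\asymp n^{N-2\theta}$. Here $N-2\theta\ge2\kappa$ because $\theta\le\theta_*$.
- Under (A4), take $\kappa=N/(d+2)$ and $t=\lfloor\delta^2L\rfloor$. Again $\ell\asymp n^{2\kappa}$.

In each case, with probability at least $1-C\delta$ we have $H_{\lceil\ell\rceil}\le\sqrt d/q$, and hence $H_{\hat k}+\hat k^{-1/2}\le C_\delta n^{-\kappa}$. The bias of $\hat r$ is at most $H_{\hat k}$. By (1), its conditional variance is at most $C_0/\hat k$. ∎

### Construction of the fields

The *mixing constant* of a field is the least constant that can replace $C_0$ in (A3). Write $\langle\mathbf i\rangle=i_1+\dots+i_N$. Every site with positive coordinates satisfies
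$$\langle\mathbf i-\mathbf s\rangle\ge\|\mathbf i-\mathbf s\|_1-2\|\mathbf s\|_1.\tag{4}$$

We shall use the Efron–Stein inequality (Steele (1986)). If $\Psi$ is a bounded function of independent variables, and $\Psi^{(\nu)}$ is obtained by resampling the $\nu$-th variable, then $\mathrm{Var}\,\Psi\le\frac12\sum_\nu\mathbb E(\Psi-\Psi^{(\nu)})^2$.

**Lemma 3.** *Let $\theta>0$, let $L\ge\max(2,|\mathbf s|)$ be an integer and let $1\le w\le L$. Put*
$$R=10NL,\qquad\mathcal T=\{2^jw:j\ge0,\ 2^jw\le R\},\qquad\Sigma=\sum_{t\in\mathcal T}t^{2\theta-1}.$$
*There is $C=C(N,\theta,\mathbf s)$ with the following property. If $Qw\ge CL\log L$, there exists a stationary, finitely dependent field $\xi$ with $Q$ equiprobable colours such that*

*(a) its mixing constant is at most $C(L\Sigma/Q)^{1/2}$;*

*(b) with probability at least $3/4$, at most $CLw^{N-1}/Q$ sites of $[1,L]^N\setminus\{\mathbf s\}$ have colour $\xi_{\mathbf s}$.*

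*Proof.* **One family of layers.** For $\mathbf z,\mathbf y\in\mathbb Z^N$ and $t\in\mathcal T$, take independent variables $T_{\mathbf z}$ and $U_{\mathbf z,t,\mathbf y}$ uniform on $[0,1]$, and $V_{\mathbf z}$ uniform on $[0,R)$. The *centre* of $\mathbf i$ is the site $\mathbf z$ that minimises $T_{\mathbf z}$ over $|\mathbf z-\mathbf i|\le R$.

Let $\phi(x)=\prod_l(1-|x_l|)_+$ and $a_t=t^{2\theta}/(2\Sigma)$. For $\mathbf i$ with centre $\mathbf z$, define
$$\Phi(\mathbf i)=V_{\mathbf z}+\langle\mathbf i-\mathbf z\rangle+\sum_{t\in\mathcal T}a_t\sum_{\mathbf y}U_{\mathbf z,t,\mathbf y}\,\phi\Big(\frac{\mathbf i-\mathbf z}t-\mathbf y\Big).$$
Let $A=\{\mathbf i:\Phi(\mathbf i)\in[0,w)+R\mathbb Z\}$. This random set is stationary, and its restrictions to sets more than $2R$ apart are independent. Because $V_{\mathbf z}$ is uniform, the event $\{\mathbf i\in A\}$ has probability $\mu=w/R$ and is independent of the variables $T$.

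**The colouring.** Take independent copies $A_1,\dots,A_Q$ of $A$ and independent variables $W_{\mathbf i,\nu}$ uniform on $[0,1]$. Set
$$\xi_{\mathbf i}=\arg\min_\nu\big(W_{\mathbf i,\nu}+\mathbb I_{\{\mathbf i\notin A_\nu\}}\big).$$
Each site thus chooses uniformly among the sets that cover it, or among all colours if none does. The field is stationary and $2R$-dependent, and by symmetry its colours are equiprobable.

For fixed $\nu$, the number $\mathcal N_{\mathbf i}$ of indices $\nu'\ne\nu$ with $\mathbf i\in A_{\nu'}$ is binomial with parameters $Q-1$ and $\mu$. Hence
$$\mathbb E(1+\mathcal N_{\mathbf i})^{-2}\le2\,\mathbb E\frac1{(1+\mathcal N_{\mathbf i})(2+\mathcal N_{\mathbf i})}\le\frac2{(Q\mu)^2}.\tag{5}$$

**Proof of (a).** Suppose that $|S|\le|S'|$ and $u=\mathrm{dist}(S,S')\le2R$. In copy $\nu$, reveal all the variables $T$ and $V$, and those $U_{\mathbf z,t,\mathbf y}$ for which $\mathrm{dist}(\mathbf z+t\mathbf y,S')<t$. They generate a $\sigma$-field $\mathcal G_\nu$ that determines $A_\nu\cap S'$. We claim that, for $\mathbf i\in S$,
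$$g_\nu(\mathbf i):=\mathbb P(\mathbf i\in A_\nu\mid\mathcal G_\nu)\le Cw\Sigma u^{-2\theta}.\tag{6}$$

If $u<2w$, this follows from $w\Sigma\ge w^{2\theta}$. Otherwise choose $t\in\mathcal T\cap(u/4,u/2]$. Let $\mathbf z$ be the centre of $\mathbf i$, and let $\mathbf y$ be a lattice point with $|(\mathbf i-\mathbf z)/t-\mathbf y|\le\frac12$. Then $\mathrm{dist}(\mathbf z+t\mathbf y,S')\ge u-t/2\ge t$, so $U_{\mathbf z,t,\mathbf y}$ has not been revealed. Its coefficient in $\Phi(\mathbf i)$ lies between $2^{-N}a_t$ and $a_t\le R$. An interval of length at most $R$ meets $[0,w)+R\mathbb Z$ in measure at most $w$. Thus $g_\nu(\mathbf i)\le2^Nw/a_t$, which proves (6).

Put $\mathcal G=\bigvee_\nu\mathcal G_\nu$ and
$$b_\nu(\mathbf i)=\mathbb P(\mathbf i\in A_\nu,\ \xi_{\mathbf i}=\nu\mid\mathcal G)=g_\nu(\mathbf i)\,\mathbb E[(1+\mathcal N_{\mathbf i})^{-1}\mid\mathcal G].$$
The two factors are independent, and $\mathbb Eg_\nu(\mathbf i)=\mu$. By (5) and (6),
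$$\mathbb E\,b_\nu(\mathbf i)^2\le\frac{Cw\Sigma u^{-2\theta}}{Q^2\mu}\le\frac{CL\Sigma u^{-2\theta}}{Q^2}.$$

Let $E\in\sigma(\xi_S)$ and $\Psi=\mathbb P(E\mid\mathcal G)$. Resample the revealed variables of copy $\nu$, keeping all other variables fixed. The colour of $\mathbf i$ can change only if, in one of the two versions, $\mathbf i\in A_\nu$ and $\xi_{\mathbf i}=\nu$. Therefore
$$|\Psi-\Psi^{(\nu)}|\le\sum_{\mathbf i\in S}\big(b_\nu(\mathbf i)+b'_\nu(\mathbf i)\big),$$
where $b'_\nu$ is the resampled version of $b_\nu$. The Efron–Stein inequality yields $\mathrm{Var}\,\Psi\le C|S|^2L\Sigma u^{-2\theta}/Q$.

An event $E'\in\sigma(\xi_{S'})$ is determined by $\mathcal G$ and the variables $W_{\mathbf i,\nu}$, $\mathbf i\in S'$. These variables are independent of $\mathcal G\vee\sigma(\xi_S)$. Hence
$$|\mathrm{Cov}(\mathbb I_E,\mathbb I_{E'})|=|\mathrm{Cov}(\Psi,\mathbb I_{E'})|\le(\mathrm{Var}\,\Psi)^{1/2},$$
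which gives (a).

**Proof of (b).** In any one copy, all the sites of $[1,L]^N$ have the same centre if the minimum of $T$ over the union of their search boxes lies in the intersection. This has probability at least $(1-L/R)^N\ge0.9$. Since $\xi_{\mathbf s}$ is independent of all the variables $T$, the same bound holds for copy $\nu=\xi_{\mathbf s}$.

By the assumption on $Qw$, a given site is uncovered with probability at most $e^{-Q\mu}\le L^{-N}/20$. So, with probability at least $0.85$, copy $\nu=\xi_{\mathbf s}$ has a single centre on $[1,L]^N$ and $\mathbf s\in A_\nu$.

Work on this event. A multilinear interpolation of values in $[0,1]$ is 1-Lipschitz for $\|\cdot\|_1$, and $\sum a_t/t=\frac12$. Thus, for $\mathbf i\in[1,L]^N$,
$$|\Phi(\mathbf i)-\Phi(\mathbf s)-\langle\mathbf i-\mathbf s\rangle|\le\tfrac12\|\mathbf i-\mathbf s\|_1 .$$
In particular $|\Phi(\mathbf i)-\Phi(\mathbf s)|\le\frac32NL<R-w$. If also $\mathbf i\in A_\nu$, it follows that $|\Phi(\mathbf i)-\Phi(\mathbf s)|<w$, and (4) gives $\|\mathbf i-\mathbf s\|_1\le2w+4\|\mathbf s\|_1$. This confines $\mathbf i$ to a deterministic set of at most $Cw^N$ sites.

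For each $\mathbf i\neq\mathbf s$, (5) and the Cauchy–Schwarz inequality give
$$\sum_\nu\mathbb P(\mathbf i,\mathbf s\in A_\nu,\ \xi_{\mathbf i}=\xi_{\mathbf s}=\nu)\le Q\mu\cdot\frac{2}{(Q\mu)^2}=\frac{2R}{Qw}.$$
The expected number of uncovered sites of $[1,L]^N\setminus\{\mathbf s\}$ with colour $\xi_{\mathbf s}$ is at most $1/Q$. The count in (b), restricted to our event, therefore has expectation at most $CLw^{N-1}/Q$. Markov's inequality at level $0.1$ completes the proof. ∎

**From colours to covariates.** A *digit field of base $q$* is a stationary field with uniform marginal on $\{0,\dots,q-1\}^d$. Given independent digit fields $\zeta^{(j)}$ of bases $q_j\ge2$, put
$$X_{\mathbf i}=\sum_{j\ge1}\zeta^{(j)}_{\mathbf i}/m_j,\qquad m_j=q_1\cdots q_j.\tag{7}$$
This field is stationary with uniform marginal. For independent pairs of $\sigma$-fields $(\mathcal A_j,\mathcal B_j)$, one has $\alpha(\bigvee\mathcal A_j,\bigvee\mathcal B_j)\le\sum\alpha(\mathcal A_j,\mathcal B_j)$ (Bradley (2005), Theorem 5.1). So (7) satisfies (A3) whenever the mixing constants of the digit fields sum to at most one.

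### Proof of Theorem 1(ii) and (iii)

**Step 1: few repetitions.** Fix $\eta>0$. We claim that, for a large constant $\Lambda$ and all large $n$, there is a digit field of base $q=\lceil\Lambda/v_n\rceil$ with two properties:

- if $\theta>0$, its mixing constant is at most $\eta$;
- with probability at least $3/4$, at most $q^2$ sites of $\mathcal O_{\mathbf n}$ share the digit of $\mathbf s$.

Take $L=\max n_l$ and $Q=q^d$. There are four cases.

*Case $\theta\ge\theta_*$.* Use i.i.d. digits. The expected count is at most $\hat{\mathbf n}/Q\le\Lambda^{-d-2}q^2$.

*Case $\frac12\le\theta<\theta_*$.* Use Lemma 3 with $w=1$. Here $L\Sigma\le Cv_n^{-d}$, so the mixing constant is at most $C\Lambda^{-d/2}$. The requirement $Q\ge CL\log L$ holds, and the count in (b) is at most $CL/Q<1$.

*Case $0<\theta<\min(\frac12,\theta_*)$.* Use Lemma 3 with $w=n^\rho$. We have $\Sigma\le Cw^{2\theta-1}$ and, by (3), $Q\ge\Lambda^dnw^{2\theta-1}$. Hence $Qw/(L\log L)\to\infty$ and the mixing constant is at most $C\Lambda^{-d/2}$. The count is at most $Cw^{N-2\theta}=Cn^{2\kappa}\le q^2$.

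*Case $\theta=0$.* Put $w=\lceil n^\rho\rceil$ and take $V$ uniform on $\{0,\dots,Qw-1\}$. Use the colours
$$\xi_{\mathbf i}=\lfloor(V+\langle\mathbf i\rangle)/w\rfloor\bmod Q .$$
By (3), $Qw\ge\Lambda^dn>NL+w$. So a site of $\mathcal O_{\mathbf n}$ with colour $\xi_{\mathbf s}$ satisfies $|\langle\mathbf i-\mathbf s\rangle|<w$. By (4), there are at most $Cw^N\le q^2$ such sites.

**Step 2: a two-point argument.** Suppose that this digit field is the $j$-th one in (7). Divide $[0,1]^d$ into cells $B$ of side $1/m_j$, draw independent fair signs $\sigma_B$, and set
$$r(x)=\tfrac14\sigma_B\,\mathrm{dist}(x,\partial B),\qquad x\in B.$$
This function satisfies (A2), and $|r|\le1/(8m_j)$.

Let the noise be i.i.d. with density $f(y)=\cos^2(\pi y/2)\mathbb I_{[-1,1]}(y)$. Since $\int((\sqrt f)')^2=\pi^2/4$,
$$\int\big(\sqrt{f(y-a)}-\sqrt{f(y+a)}\big)^2dy\le\pi^2a^2 .$$

Condition on the covariates and on all signs except that of the cell containing $X_{\mathbf s}$. On the event of Step 1, at most $q^2\le m_j^2$ observed responses depend on the remaining sign. Squared Hellinger distance is subadditive over products, and Hellinger distance bounds total variation. The two conditional laws of the responses are therefore at total variation distance at most $\pi/8<\frac12$. It follows that any predictor errs by at least $|r(X_{\mathbf s})|$ with conditional probability at least $\frac14$.

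The position of $X_{\mathbf s}$ within its cell is uniform and independent of the first $j$ digit fields. With probability $2^{-d}$ it gives $|r(X_{\mathbf s})|\ge1/(16m_j)$. Averaging over the signs, we obtain
$$\inf_{\tilde r}\sup_r\mathbb P\Big(|\tilde r-r(X_{\mathbf s})|\ge\frac1{16m_j}\Big)\ge\frac34\cdot2^{-d}\cdot\frac14\ge2^{-d-3}.\tag{8}$$

**Step 3: conclusion.** For (ii), take $j=1$ and $\eta=1$, and let all later digit fields be i.i.d.

For (iii), choose the digit fields successively. At stage $j$, apply Step 1 with $\eta=2^{-j}$. Take $n$ larger than at the previous stage, and so large that $16m_{j-1}\lceil\Lambda/v_n\rceil\eta_nv_n\le1$, where $m_0=1$. The resulting single field (7) satisfies (8) at every stage. ∎

### Proof of Theorem 2

Let $\mathcal W\subset\mathcal O_{\mathbf n}$ be the set of sites where the factor $K_1$ is positive. Counting lattice points gives $nh\asymp\lambda$. Hence there are integers $L_-,L_+\asymp\lambda$ with
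$$\mathbf s+[1,L_-]^N\subset\mathcal W\subset[1,L_+]^N .$$
For the upper bounds we may decrease $\theta$, so we assume $\theta<N/2$.

**Step 1: the random bandwidth.** As in Collomb (1980) and [1], we compare $H_k$ with deterministic bandwidths. We claim that if $\theta>\theta_0$, or under (A4), then uniformly in the model
$$H_k/p^{1/d}=O_{\mathbb P}(1)\qquad\text{and}\qquad p^{1/d}/H_k=O_{\mathbb P}(1).\tag{9}$$

For the first bound, apply Lemma 2 with $L\asymp n$ as in the proof of Theorem 1(i), $t=\lfloor\delta^2L\rfloor$ and $q=\lfloor c_\delta p^{-1/d}\rfloor$. When $\theta>\theta_0$ we have $Qt^{1-2\theta}/L=O(n^{2\theta_0-2\theta})\to0$. For small $c_\delta$ we also have $\ell\ge k$. Hence $\mathbb P(H_k>\sqrt d/q)\le C\delta$.

For the second bound, apply Lemma 1 with $t=\max n_l$, $\ell=k$ and $q=\lceil\Lambda p^{-1/d}\rceil$. It gives
$$\mathbb P(H_k\le1/q)\le C\Lambda^{-d}+Cn^{\theta_0-\theta},$$
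and the last term is absent under (A4).

**Step 2: the upper bounds.** By (9) and the compact support of $K_2$, the bias is $O_{\mathbb P}(p^{1/d})$ whenever the weights are defined.

Fix $\delta$ and take $q=\lceil C_\delta p^{-1/d}\rceil$ with $C_\delta$ large. By (9), with probability at least $1-\delta$, every site counted by $D_{\mathbf s}(L_-)$ has kernel product at least $c$. If moreover $D_{\mathbf s}(L_-)\ge\ell\ge1$, the weights are defined and $\max\omega_{\mathbf i}\le C/\ell$. Apply Lemma 2 with $L=L_-$ as follows.

- For (i), take $t=\lfloor\delta^2L\rfloor$. Then $\ell\asymp M$. When $\theta>\theta_1$, we have $Qt^{1-2\theta}/L=O(\lambda^{2\theta_1-2\theta})\to0$.
- For (ii), take $t=\lfloor c_\delta(\lambda p)^{1/(1-2\theta)}\rfloor$. Then $t\to\infty$ and $t=o(L)$. The third condition holds for small $c_\delta$, and $\ell\asymp\lambda p\,t^{N-1}\asymp M_\theta$.

Inequality (1) now gives both upper bounds. For $r_{\rm NW}$ the bandwidth equals $p^{1/d}$, so Step 1 and the restriction $\theta>\theta_0$ are unnecessary. This proves (iv).

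**Step 3: the lower bound in (ii).** In (7), let the first digit field come from Lemma 3 with
$$L=L_+,\qquad q=\lfloor cp^{-1/d}\rfloor,\qquad w=(\Lambda L/Q)^{1/(1-2\theta)},$$
and let the later ones be i.i.d. Here $w=o(L)$, $w$ grows like a power of $n$, and $Qw=\Lambda Lw^{2\theta}$, so the lemma applies. Since $L\Sigma/Q\le C/\Lambda$, the field satisfies (A3) for large $\Lambda$.

By (9), for small $c$ the support of $K_2((X_{\mathbf s}-\cdot)/H_k)$ lies inside the cell of $X_{\mathbf s}$ with probability at least $0.9$. By Step 2, the weights are defined with probability at least $0.9$. Together with Lemma 3(b), this shows that with probability at least $\frac12$ the predictor is a convex combination of at most $CM_\theta$ responses. In that case $\sum\omega_{\mathbf i}^2\ge1/(CM_\theta)$.

Take $r=0$ and independent fair signs as noise. The Paley–Zygmund inequality gives
$$\mathbb P\Big(\big|\textstyle\sum\omega_{\mathbf i}\epsilon_{\mathbf i}\big|\ge\frac12\big(\sum\omega_{\mathbf i}^2\big)^{1/2}\,\Big|\,X\Big)\ge\frac3{16},$$
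and the lower bound follows.

**Step 4: inconsistency.** We may increase $\theta$, so we assume $\theta>0$. It suffices to construct a field (7) satisfying (A3) for which $r_{\rm kNN}=\overline Y$ with probability at least $0.6$ along a subsequence. Indeed, take $r(x)=x_1$ and i.i.d. noise. The covariances of $Y$ tend to zero, so $\overline Y\to\frac12$ in probability, while $\mathbb P(|r(X_{\mathbf s})-\frac12|\le\frac18)=\frac14$.

*First case: $\theta<\theta_1$ and $\theta_1>\frac12$.* We may assume $\max(\theta_0,\frac12)<\theta<\theta'<\theta_1$ for some $\theta'$. At stage $j$, use Lemma 3 with $L=L_+$, $w=1$ and $q_j=\lceil\lambda^{2\theta'/d}\rceil$. As $n\to\infty$, the mixing constant, the ratio $L/Q$ and the product $q_jp^{1/d}$ all tend to zero. Choose $n$ so large that the mixing constant is at most $2^{-j}$, the bound in (b) is below one, and $m_jp^{1/d}\le1/j$.

With probability at least $3/4$, no site of $\mathcal W$ shares the $j$-th digit of $\mathbf s$. By (9), applied to the resulting field, the support of the covariate kernel lies in the cell of side $1/m_j$ containing $X_{\mathbf s}$ with probability tending to one. When both events occur, all kernel products vanish.

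*Second case: $\theta<\theta_0$.* Here we make distant sites supply all $k$ nearest covariates. Fix $\theta'\in(\theta,\theta_0)$. Fix an integer $b\ge100$ such that $K_2$ vanishes outside the open ball of radius $(b-2)/2$. At stage $j$, put
$$q=\lceil n^{2\theta'/d}\rceil,\qquad Q=q^d,\qquad J=\lceil\sqrt{\lambda n}\rceil .$$

Define centres as in Lemma 3, with $L=\max n_l$ and $R=10NL$. Attach to each $\mathbf z$ independent uniform variables $V_{\mathbf z}\in\{0,\dots,J-1\}$ and $U_{\mathbf z}\in\{0,\dots,b^J-1\}^d$. For $\mathbf i$ with centre $\mathbf z$, set
$$\tau(\mathbf i)=\big(V_{\mathbf z}+\langle\mathbf i-\mathbf z\rangle\big)\bmod J,\qquad Z(\mathbf i)=\big(U_{\mathbf z}+b^{\tau(\mathbf i)}e_1\big)\bmod b^J ,$$
where $e_1$ is the first unit vector. Take independent copies $Z_\nu$, $\nu\in\{0,\dots,q-1\}^d$, and i.i.d. uniform colours $\xi_{\mathbf i}$ independent of them. The $j$-th digit field is
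$$\zeta^{(j)}_{\mathbf i}=b^J\xi_{\mathbf i}+Z_{\xi_{\mathbf i}}(\mathbf i),\qquad q_j=qb^J .$$

This field is stationary, uniform and $2R$-dependent. Given the fields $Z_\nu$, its values at different sites are independent. Resampling one $Z_\nu$ changes the conditional probability of an event on $S$ by at most $|S|/Q$. The Efron–Stein inequality thus gives $\alpha(S,S')\le\min(|S|,|S'|)Q^{-1/2}$. So the mixing constant is at most $(2R)^\theta Q^{-1/2}$, which tends to zero.

Keep the earlier stages fixed and let $n\to\infty$. Consider copy $\nu=\xi_{\mathbf s}$. With probability at least $0.69-o(1)$, the following three conditions hold:

- the sites of $\mathcal I_{\mathbf n}$ have a single centre $\mathbf z$;
- $0.1J\le\tau(\mathbf s)\le0.9J$;
- the first coordinate of $U_{\mathbf z}$ is below $b^J-b^{J-1}$, so no reduction modulo $b^J$ occurs.

Work on this event, and measure covariate distances in units of $1/m_j$. The bounds below hold whatever the later digits are.

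Since $J=o(n)$, at least $\hat{\mathbf n}/20$ sites of $\mathcal O_{\mathbf n}$ have $\tau(\mathbf i)<\tau(\mathbf s)$. The earlier digits form a fixed, finitely dependent field with finitely many equiprobable values, independent of stage $j$. By Chebyshev's inequality, with probability tending to one, each of these values occurs on at least $c_j\hat{\mathbf n}$ of those sites. This applies in particular to the value taken at $\mathbf s$.

Among the sites so obtained, the number with colour $\nu$ is conditionally binomial with mean at least $c_j\hat{\mathbf n}/Q$. Since $\theta'<\theta_0$, we have $k=o(\hat{\mathbf n}/Q)$. Hence, outside an event of probability $o(1)$,
$$H_k\le b^{\tau(\mathbf s)}+\sqrt d\le2b^{\tau(\mathbf s)}.$$
It remains to show that every $\mathbf i\in\mathcal W$ satisfies $\|X_{\mathbf i}-X_{\mathbf s}\|\ge(b-2)b^{\tau(\mathbf s)}$.

Suppose first that $\mathbf i$ differs from $\mathbf s$ in its colour or in an earlier digit. Then $X_{\mathbf i}$ and $X_{\mathbf s}$ lie in different grid cubes of side $b^J$. Since $Z_\nu(\mathbf s)$ is uniform, $X_{\mathbf s}$ is farther than $b^{0.9J+1}$ from the boundary of its cube with probability tending to one. This handles all such sites at once.

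Next, by (4), only boundedly many sites of $\mathcal W$ have $\langle\mathbf i-\mathbf s\rangle\le0$. With probability tending to one, none of them has colour $\nu$.

Every remaining site satisfies $0<\langle\mathbf i-\mathbf s\rangle\le NL_+=o(J)$, so $\tau(\mathbf i)\ge\tau(\mathbf s)+1$. Its covariate is therefore at distance at least
$$b^{\tau(\mathbf s)+1}-b^{\tau(\mathbf s)}-1\ge(b-2)b^{\tau(\mathbf s)}$$
from $X_{\mathbf s}$.

Thus $r_{\rm kNN}=\overline Y$ with probability at least $0.69-o(1)$. At each stage, choose $n$ larger than before and so large that this probability exceeds $0.6$ and the mixing constant is at most $2^{-j}$. This proves (iii). ∎

## Bibliographie

[1] Ahmed, M.S., Attouch, M.K., Dabo-Niang, S. and Diop, A. *Estimation nonparamétrique de la fonction de régression par la méthode des k-plus proches voisins pour données spatiales.*

[2] Ahmed, M.S., N'diaye, M., Attouch, M.K. and Dabo-Niang, S. (2018). *k-nearest neighbors prediction and classification for spatial data.* arXiv:1806.00385.

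[3] Bouka, S. (2026). *Spatial functional k-nearest-neighbour regression under polynomial dependence.* arXiv:2610.02921.

[4] Bradley, R.C. (1983). *Approximation theorems for strongly mixing random variables.* Michigan Mathematical Journal, **30**, 69–81.

[5] Bradley, R.C. (2005). *Basic properties of strong mixing conditions. A survey and some open questions.* Probability Surveys, **2**, 107–144.

[6] Collomb, G. (1980). *Estimation de la régression par la méthode des k points les plus proches avec noyau : quelques propriétés de convergence ponctuelle.* Lecture Notes in Mathematics, **821**, 159–175.

[7] Dabo-Niang, S., Ternynck, C. and Yao, A.-F. (2015). *A new spatial regression estimator in the multivariate context.* Comptes Rendus Mathématique, **353**, 635–639.

[8] Gao, Y., Hou, Y. and Lin, Z. (2026). *Nearest-neighbor radii under dependent sampling.* arXiv:2605.14343.

[9] Kpotufe, S. (2011). *k-NN regression adapts to local intrinsic dimension.* Advances in Neural Information Processing Systems, **24**.

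[10] Kulkarni, S.R. and Posner, S.E. (1995). *Rates of convergence of nearest neighbor estimation under arbitrary sampling.* IEEE Transactions on Information Theory, **41**, 1028–1039.

[11] Ornstein, D. and Weiss, B. (2002). *Entropy and recurrence rates for stationary random fields.* IEEE Transactions on Information Theory, **48**, 1694–1697.

[12] Steele, J.M. (1986). *An Efron–Stein inequality for nonsymmetric statistics.* Annals of Statistics, **14**, 753–758.

[13] Stone, C.J. (1980). *Optimal rates of convergence for nonparametric estimators.* Annals of Statistics, **8**, 1348–1360.
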